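\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\dv}{\operatorname{div}}

\title{Short uniqueness proofs for analytic cost functions in a multipopulation mean field game model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short, self-contained proofs of the three uniqueness theorems of Ren, Soedjak and Wang for a multipopulation mean field game on the torus. The Hamiltonian is quadratic, and the costs are entire functions of the densities that vanish at zero density. The proofs use neither multilinearization nor induction. Two of the theorems follow by evaluating the leading term of the difference of two solutions on a plane wave. The third, on state-independent running costs, follows from one linearization at constant densities and Euler's identity. A separate argument shows that data from one population also determine all state-dependent running and terminal costs, provided that these are $C^2$ in the state and that the observed running cost is linearly coupled to every other population on a dense set of states.
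\end{abstract}

\noindent\textbf{Key words.} multipopulation mean field games, inverse problems, uniqueness, Hopf--Cole transformation

\section{Introduction}
\label{SEC:Intro}

This paper concerns the recovery of the costs in a mean field game (MFG) played by $n$ populations on the torus $\bbT^d=\bbR^d/\bbZ^d$ up to a fixed time $T>0$. The value functions $u=(u_1,\dots,u_n)$ and the densities $m=(m_1,\dots,m_n)$ satisfy, for $1\le i\le n$,
\begin{equation}\label{EQ:MFG}
\begin{cases}
-\partial_t u_i-\Delta u_i+\frac12|\nabla u_i|^2=F_i(x,m) & \text{in }\bbT^d\times(0,T),\\
\partial_t m_i-\Delta m_i-\dv(m_i\nabla u_i)=0 & \text{in }\bbT^d\times(0,T),\\
u_i(x,T)=G_i(x,m(x,T)),\quad m_i(x,0)=m_{i,0}(x) & \text{in }\bbT^d.
\end{cases}
\end{equation}
Systems of this type go back to~\cite{HuMaCa,LaLi}. The unknowns of the inverse problem are the running costs $F=(F_1,\dots,F_n)$ and the terminal costs $G=(G_1,\dots,G_n)$. Throughout, they are entire in $m$ and vanish at $m=0$. We prescribe small initial densities $m_0=(m_{1,0},\dots,m_{n,0})$ and make one of two measurements.

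\medskip
\noindent\textbf{I. Multipopulation data.} All initial value functions are observed:
\[
\cM_{(F,G)}: m_0\mapsto u(\cdot,0).
\]

\noindent\textbf{II. Single-population data.} Only one population, labeled $1$, is observed:
\[
\wt\cM_{(F,G)}: m_0\mapsto u_1(\cdot,0).
\]

Ren, Soedjak and Wang~\cite{RSW} proved the following three results.
\begin{itemize}
\item[(A)] $\cM_{(F,G)}$ determines $(F,G)$.
\item[(B)] $\wt\cM_{(F,G)}$ determines $(F,G)$ among costs that are common to all populations.
\item[(C)] Among costs with $G=0$ and $F$ independent of $x$, the map $\wt\cM_{(F,0)}$ determines $F_1$. It determines all of $F$ if $\partial_{m_k}F_1(0)\ne0$ for every $k$.
\end{itemize}
For $n=1$, (A) is due to Liu, Mou and Zhang~\cite{LMZ}; see~\cite{LLZ,Ren} for surveys. The proofs known to us use multilinearization. For each $s$, the system is differentiated in $s$ parameters, and the Taylor coefficients of the costs are recovered by induction. The hardest statement is (C), whose proof in~\cite{RSW} carries five simultaneous induction hypotheses on the costs and the linearized solutions.

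Our purpose is to prove (A)--(C) without this hierarchy of systems. For (A) and (B), we compute the leading term of the difference of two solutions, which involves only the lowest-degree homogeneous part of the difference of the costs. By homogeneity, this part can be read off from inputs consisting of a single plane wave. For (C), we linearize once, at an arbitrary small constant density $c$. The linearized data are the first row of an explicit matrix series
\[
\theta_0A-\theta_1ADA+\theta_2ADADA-\cdots,\qquad A=F'(c),\quad D=\operatorname{diag}(c),\quad \theta_\nu>0.
\]
The unobserved populations appear in the second term, and Euler's identity separates them. The forward theory needs only the implicit function theorem, and no Schauder estimates. No result of~\cite{RSW} or~\cite{LMZ} is used.

The proofs need slightly less than is assumed in~\cite{RSW}: continuity of the costs in $x$ suffices, and the condition in (C) is not needed for $k=1$. We also extend (C) to running and terminal costs that depend on $x$ in a $C^2$ manner, assuming that each $\partial_{m_k}F_1(\cdot,0)$, $k\ge2$, is nonzero on a dense set. Under these assumptions, this answers a question in~\cite[Section 6]{RSW}. The extension plays no role in the proofs of (A)--(C).

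Several ingredients come from earlier work. The Hopf--Cole variables for quadratic MFGs are those of Gu\'eant~\cite{Gueant}; see also~\cite{USG}. The use of the implicit function theorem, and the separation of $F$ from $G$ by plane waves with different decay rates, follow~\cite{LMZ,RSW}. One-parameter expansions for analytic nonlinearities are familiar in inverse scattering~\cite{CaGa,MoSt}. Linearizing once along a family of solutions is the method of Isakov~\cite{Isakov}, applied to constant solutions by Sun~\cite{Sun}. Single-population MFGs were linearized at the uniform density, as the first step of a multilinearization, in~\cite{LiZh,RSWZ}, and the scalar case of~\eqref{EQ:ODE} below appears in~\cite{RSWZ}. Our use of Euler's identity is a polynomial counterpart of a cyclic summation in~\cite{RSW}. The high-frequency argument for the extension is in the spirit of boundary determination~\cite{KoVo}.

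Section~\ref{SEC:Notation} fixes the notation. Section~\ref{SEC:Forward} solves the forward problem and compares two solutions. We prove (A) in Section~\ref{SEC:Full}, and (B), (C) and the extension in Section~\ref{SEC:Single}. Section~\ref{SEC:Concl} contains some final comments.

\section{Notation and admissible costs}
\label{SEC:Notation}

Functions are complex-valued, and $|\nabla u_i|^2$ stands for $\nabla u_i\cdot\nabla u_i$. Products, quotients, exponentials and logarithms of $\bbC^n$-valued functions are taken componentwise. We put $Q=\bbT^d\times[0,T]$ and
\[
\chi_\xi(x)=e^{2\pi\mathrm{i}\xi\cdot x},\qquad \lambda_\xi=4\pi^2|\xi|^2,\qquad \xi\in\bbZ^d.
\]
For $r\in\{0,2\}$, let $X_r$ be the Banach algebra $C([0,T];C^r(\bbT^d))$.

\begin{definition}
A function $U:\bbT^d\times\bbC^n\to\bbC$ belongs to $\cA_r$ if $z\mapsto U(\cdot,z)$ is holomorphic from $\bbC^n$ to $C^r(\bbT^d)$ and $U(\cdot,0)=0$.
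\end{definition}

The admissible class of~\cite{RSW} has $C^\alpha$, $0<\alpha<1$, in place of $C^r$, so it is contained in $\cA_0$. Elements of $\cA_0$ that do not depend on $x$ belong to $\cA_2$. We write $U(m)$ for $U(x,m(x,t))$ and $\partial_kU$ for $\partial U/\partial z_k$. By Cauchy's estimates, the Taylor series of $U\in\cA_r$ converges uniformly on bounded subsets of $X_r^n$. Hence $m\mapsto U(m)$ is holomorphic from $X_r^n$ to $X_r$.

The solution operators of the backward and forward heat equations are
\begin{align*}
\cB[p,q](t)&=\int_t^Te^{(\tau-t)\Delta}p(\tau)\,d\tau+e^{(T-t)\Delta}q,\\
\cH[p,q](t)&=\int_0^te^{(t-\tau)\Delta}p(\tau)\,d\tau+e^{t\Delta}q.
\end{align*}
They are bounded from $X_r\times C^r(\bbT^d)$ to $X_r$, because $e^{t\Delta}$ is a strongly continuous contraction semigroup on $C^r(\bbT^d)$. For $r=2$ they give classical solutions.

When two cost pairs $(F^j,G^j)$, $j=1,2$, are compared, a bar denotes a difference, as in $\ol F=F^1-F^2$ and $\ol u=u^1-u^2$. If the pairs are distinct, we let $s\ge1$ be the lowest degree in the Taylor series of $(\ol F,\ol G)$ at $z=0$, and write
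\begin{equation}\label{EQ:Leading}
(\ol F,\ol G)(x,z)=(f,g)(x,z)+O(|z|^{s+1}),\qquad (f,g)\not\equiv0,
\end{equation}
where $f$ and $g$ are $\bbC^n$-valued homogeneous polynomials of degree $s$ in $z$. Each uniqueness proof shows that $f=g=0$, contradicting~\eqref{EQ:Leading}.

\section{The forward problem and its leading-order expansion}
\label{SEC:Forward}

\subsection{Local well-posedness}

Set $\phi=e^{-u/2}$ and $\psi=me^{u/2}$, so that $m=\phi\psi$. Then
\begin{align*}
-\partial_tu_i-\Delta u_i+\tfrac12|\nabla u_i|^2&=2\phi_i^{-1}(\partial_t+\Delta)\phi_i,\\
\partial_tm_i-\Delta m_i-\dv(m_i\nabla u_i)&=\phi_i(\partial_t-\Delta)\psi_i+\psi_i(\partial_t+\Delta)\phi_i.
\end{align*}
In the unknown $Y=(\phi,\psi)$, system~\eqref{EQ:MFG} therefore becomes
\begin{equation}\label{EQ:Fixed}
Y=\Phi(Y,m_0):=\Big(\cB\big[-\tfrac12F(m)\phi,\ e^{-G(m(T))/2}\big],\ \cH\big[-\tfrac12F(m)\psi,\ m_0/\phi(0)\big]\Big).
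\end{equation}
For $m_0=0$ it has the solution $Y_*=(1,0)$, where $1=(1,\dots,1)$.

\begin{lemma}\label{LEM:Forward}
Let $F,G\in\cA_r^n$. For $m_0$ near $0$ in $C^r(\bbT^d)^n$, equation~\eqref{EQ:Fixed} has a unique solution near $Y_*$ in $X_r^{2n}$, and this solution is holomorphic in $m_0$. The derivative $N=\partial_Y\Phi(Y_*,0)$ vanishes on $X_r^n\times\{0\}$ and satisfies $N^2=0$.
\end{lemma}

\begin{proof}
The map $\Phi$ is holomorphic near $(Y_*,0)$. Since $\Phi((\phi,0),0)=Y_*$ for all $\phi$ near $1$, the operator $N$ vanishes on $X_r^n\times\{0\}$. The second component of $\Phi(Y,0)$ is $O(\|\psi\|^2)$, so the range of $N$ lies in the same subspace. Thus $N^2=0$ and $(I-N)^{-1}=I+N$.

Now apply the implicit function theorem~\cite[Section 10.2]{Dieudonne} to $Y-\Phi(Y,m_0)$. It states that, near a zero at which the $Y$-derivative is invertible, the zeros of a holomorphic map between Banach spaces form the graph of a holomorphic function $m_0\mapsto Y$.
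\end{proof}

We define $\cM$ and $\wt\cM$ by this solution, with $u=-2\log\phi$. Any classical solution of~\eqref{EQ:MFG} with small supremum norm gives a solution of~\eqref{EQ:Fixed} near $Y_*$. On small inputs, our maps therefore coincide with those of~\cite{RSW}. For $r=2$ the solution is classical and holomorphic with values in $X_2^{2n}$, so~\eqref{EQ:MFG} may be differentiated with respect to $m_0$.

We say that two data maps \emph{agree} if, for some $\delta>0$, they coincide on all nonnegative $m_0$ with $\|m_0\|_{C^{2+\alpha}}\le\delta$. They then coincide near $0$ in the space of all $\bbC^n$-valued trigonometric polynomials of degree at most any given number. Indeed, their difference is holomorphic on a ball in this finite-dimensional space. It vanishes at the small positive polynomials, and these form a nonempty open subset of the real ones. We may thus use complex trigonometric polynomials as inputs.

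\subsection{The difference of two solutions}

\begin{lemma}\label{LEM:Diff}
Let $(F^j,G^j)$, $j=1,2$, be distinct pairs in $\cA_r^n\times\cA_r^n$, and let $s,f,g$ be as in~\eqref{EQ:Leading}. For a $\bbC^n$-valued trigonometric polynomial $h$, set
\begin{equation}\label{EQ:v}
\rho(t)=e^{t\Delta}h,\qquad v=\cB[f(\rho),g(\rho(T))].
\end{equation}
As $\eps\to0$, the two solutions with $m_0=\eps h$ satisfy, in $X_r^n$,
\[
m^j=\eps\rho+O(\eps^2),\qquad \ol u=\eps^sv+O(\eps^{s+1}),\qquad \ol m=O(\eps^{s+1}).
\]
\end{lemma}

\begin{proof}
We have $Y^j=Y_*+O(\eps)$. The second component of~\eqref{EQ:Fixed} then shows that $\psi^j$, and hence $m^j$, equals $\eps\rho+O(\eps^2)$. Omitting the argument $\eps h$ of $\Phi^j$, we obtain
\begin{align*}
\Phi^1(Y^1)-\Phi^2(Y^1)&=\eps^s(-v/2,0)+O(\eps^{s+1}),\\
\Phi^2(Y^1)-\Phi^2(Y^2)&=(N+O(\eps))\ol Y,
\end{align*}
where $N$ is the operator of Lemma~\ref{LEM:Forward} for $(F^2,G^2)$. The first line follows from~\eqref{EQ:Leading}, and the second by integrating $\partial_Y\Phi^2$ from $Y^2$ to $Y^1$. The left-hand sides add up to $\ol Y$. Since $(I-N-O(\eps))^{-1}=I+N+O(\eps)$ and $N(v,0)=0$, we get
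\[
\ol Y=\eps^s(-v/2,0)+O(\eps^{s+1}).
\]
Finally, $\ol u=-2(1+O(\eps))\ol\phi$ and $\ol m=\ol\phi\,\psi^1+\phi^2\,\ol\psi$.
\end{proof}

\section{Recovering $(F,G)$ from multipopulation data}
\label{SEC:Full}

We first show that the initial value of $v$ detects both $f$ and $g$.

\begin{lemma}\label{LEM:Wave}
Fix $i$, and let $v$ be given by~\eqref{EQ:v}. If $v_i(\cdot,0)$ is constant on $\bbT^d$ for every trigonometric polynomial $h$, then $f_i=g_i=0$.
\end{lemma}

\begin{proof}
Fix $c\in\bbC^n$ and $\xi\in\bbZ^d$. Let $\hat f$ and $\hat g$ be the Fourier coefficients of $f_i(\cdot,c)$ and $g_i(\cdot,c)$ at $\xi$. Take $h=c\chi_\eta$ with $\eta\neq0$. By homogeneity,
\[
f_i(\rho)=e^{-s\lambda_\eta t}\chi_{s\eta}\,f_i(\cdot,c),
\]
and likewise for $g_i$. The Fourier coefficient of $v_i(\cdot,0)$ at $\xi+s\eta$ is therefore
\[
\frac{1-e^{-\kappa T}}{\kappa}\,\hat f+e^{-\kappa T}\hat g,\qquad \kappa=s\lambda_\eta+\lambda_{\xi+s\eta}.
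\]
It vanishes for all large $|\eta|$. Multiplying by $\kappa$ and letting $|\eta|\to\infty$ gives $\hat f=0$, and then $\hat g=0$. This holds for all $c$ and $\xi$.
\end{proof}

Statement (A), which is \cite[Theorem 4.2]{RSW}, follows at once.

\begin{theorem}\label{THM:A}
Let $F^j,G^j\in\cA_0^n$, $j=1,2$. If $\cM_{(F^1,G^1)}$ and $\cM_{(F^2,G^2)}$ agree, then $(F^1,G^1)=(F^2,G^2)$.
\end{theorem}

\begin{proof}
Suppose the pairs are distinct. Since $\ol u(\cdot,0)=0$, Lemma~\ref{LEM:Diff} gives $v(\cdot,0)=0$ for every $h$. By Lemma~\ref{LEM:Wave}, $f=g=0$, contradicting~\eqref{EQ:Leading}.
\end{proof}

\section{Recovering the costs from single-population data}
\label{SEC:Single}

\subsection{Population-independent costs}

The same argument proves (B), which is \cite[Theorem 5.1]{RSW}.

\begin{theorem}\label{THM:B}
Let $F^j,G^j\in\cA_0^n$, $j=1,2$, with $F_i^j=F_1^j$ and $G_i^j=G_1^j$ for all $i$. If $\wt\cM_{(F^1,G^1)}$ and $\wt\cM_{(F^2,G^2)}$ agree, then $(F^1,G^1)=(F^2,G^2)$.
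\end{theorem}

\begin{proof}
If the pairs were distinct, Lemmas~\ref{LEM:Diff} and~\ref{LEM:Wave} would give $f_1=g_1=0$. Since $(f_i,g_i)=(f_1,g_1)$ for all $i$, this contradicts~\eqref{EQ:Leading}.
\end{proof}

\subsection{State-independent costs}

We turn to (C), the theorem of \cite[Section 5.2]{RSW}. Of the preceding lemmas, only Lemma~\ref{LEM:Forward} is needed, with $r=2$.

\begin{theorem}\label{THM:C}
Let $F^1,F^2\in\cA_0^n$ be independent of $x$, and suppose that $\wt\cM_{(F^1,0)}$ and $\wt\cM_{(F^2,0)}$ agree. Then $F_1^1=F_1^2$. If moreover $a_k:=\partial_kF_1^1(0)\ne0$ for $k=2,\dots,n$, then $F^1=F^2$.
\end{theorem}

\begin{proof}
\textbf{Step I: constant densities.} For a small constant input $c\in\bbC^n$, the solution is $u^j=(T-t)F^j(c)$, $m^j=c$. Hence $F_1^1=F_1^2$ near $0$, and so everywhere.

\medskip
\textbf{Step II: one linearization.} We drop the index $j$ in this step. Let $A=F'(c)$ be the Jacobian matrix of $F$, and let $D=\operatorname{diag}(c_1,\dots,c_n)$. Fix $\eta\in\bbZ^d\setminus\{0\}$ and put $\lambda=\lambda_\eta$. For $b\in\bbC^n$, take $m_0=c+\sigma b\chi_\eta$ and differentiate~\eqref{EQ:MFG} at $\sigma=0$. The Fourier coefficients $y(t)$ of $\partial_\sigma u$ and $w(t)$ of $\partial_\sigma m$ at $\eta$ satisfy
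\begin{equation}\label{EQ:ODE}
-y'+\lambda y=Aw,\quad y(T)=0,\qquad\quad w'+\lambda w=-\lambda Dy,\quad w(0)=b.
\end{equation}
Introduce the scalar operators and the function
\[
Kp(t)=\int_t^Te^{-\lambda(\tau-t)}p(\tau)\,d\tau,\qquad Lp(t)=\lambda\int_0^te^{-\lambda(t-\tau)}p(\tau)\,d\tau,\qquad \gamma=K(e^{-\lambda\,\cdot}).
\]
Both operators have positive kernels and norm at most $1$ on $C([0,T])$. System~\eqref{EQ:ODE} says that $y=AKw$ and $w=e^{-\lambda t}b-DLy$. Thus $y=\gamma Ab-AD\,KLy$. For small $c$, the Neumann series gives
\begin{equation}\label{EQ:Series}
y(0)=\Big(\sum_{\nu\ge0}(-1)^\nu\theta_\nu(AD)^\nu A\Big)b,\qquad \theta_\nu=\big((KL)^\nu\gamma\big)(0)\in(0,1].
\end{equation}
The numbers $\theta_\nu$ depend only on $\lambda$ and $T$. The data determine $y_1(0)$ for every $b$, that is, the first row of the matrix in~\eqref{EQ:Series}.

\medskip
\textbf{Step III: Euler's identity.} Suppose $F^1\ne F^2$, and let $s$ and $f$ be as in~\eqref{EQ:Leading}. By Step I, $f_1=0$, and the two Jacobians have the same first row $a(c)$. Subtract the first rows of the two series~\eqref{EQ:Series}. The terms with $\nu=0$ cancel. The terms with $\nu\ge2$ contain at least two factors $D$, so their differences add up to $O(|c|^2|\ol A|)$. As $\theta_1\neq0$, we are left with
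\[
a(c)\,D\,\ol A=O(|c|^2|\ol A|).
\]
Here $\ol A=f'(c)+O(|c|^s)$, and $f'$ is homogeneous of degree $s-1$. The terms of degree $s$ in $c$ therefore give
\begin{equation}\label{EQ:Poly}
\sum_{k=1}^na_kc_k\,\partial_\ell f_k(c)=0,\qquad \ell=1,\dots,n.
\end{equation}
Multiply by $c_\ell$ and sum over $\ell$. Euler's identity $\sum_\ell c_\ell\partial_\ell f_k=sf_k$ yields
\[
\sum_{k=1}^na_kc_kf_k(c)=0.
\]
Differentiating this in $c_\ell$ and subtracting~\eqref{EQ:Poly} leaves $a_\ell f_\ell=0$. Hence $f_\ell=0$ for $\ell\ge2$ as well, contradicting~\eqref{EQ:Leading}.
\end{proof}

\subsection{An extension to state-dependent costs}

The proofs of (A)--(C) are now complete. Carrying the expansion of Lemma~\ref{LEM:Diff} one order further gives the following additional result. In particular, it allows unknown terminal costs in the second part of Theorem~\ref{THM:C}.

\begin{theorem}\label{THM:D}
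Let $F^j,G^j\in\cA_2^n$, $j=1,2$, and put $a_k=\partial_kF_1^1(\cdot,0)$. Assume that each of $a_2,\dots,a_n$ is nonzero on a dense subset of $\bbT^d$. If $\wt\cM_{(F^1,G^1)}$ and $\wt\cM_{(F^2,G^2)}$ agree, then $(F^1,G^1)=(F^2,G^2)$.
\end{theorem}

The proof uses the usual energy inequality, obtained by testing the equation with the complex conjugate of its solution. If $y\in C^1(Q)$ solves $(\partial_t-\Delta)y=p+\dv q$ in the sense of distributions, with $p$ and $q$ continuous, then
\begin{equation}\label{EQ:Energy}
\sup_t\|y(t)\|_{L^2}+\|\nabla y\|_{L^2(Q)}\le C\Big(\|y(0)\|_{L^2}+\int_0^T\|p(t)\|_{L^2}\,dt+\|q\|_{L^2(Q)}\Big).
\end{equation}

\begin{proof}
Suppose the pairs are distinct, and use the notation of Lemma~\ref{LEM:Diff} with $r=2$. Lemmas~\ref{LEM:Diff} and~\ref{LEM:Wave} give $f_1=g_1=0$, so $\ol u_1=O(\eps^{s+1})$. By Lemma~\ref{LEM:Wave}, we reach a contradiction once we show that $\nabla v_\ell(\cdot,0)=0$ for every $\ell\ge2$ and every $h$.

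\medskip
\textbf{Step I: the next order.} Let $P$ and $R$ be the homogeneous parts of degree $s+1$ of $\ol F_1$ and $\ol G_1$. Put $b_k=\partial_kG_1^1(\cdot,0)$, and let $\mu$ be the coefficient of $\eps^{s+1}$ in $\ol m$. We compare the coefficients of $\eps^{s+1}$ in the two systems~\eqref{EQ:MFG}. The density equations give
\begin{equation}\label{EQ:mu}
(\partial_t-\Delta)\mu_k=\dv(\rho_k\nabla v_k),\qquad \mu_k(0)=0.
\end{equation}
The two Hamiltonian terms of population $1$ differ by $O(\eps^{s+2})$. Hence $\ol u_1(\cdot,0)=0$ gives
\begin{equation}\label{EQ:Next}
\cB\Big[P(\rho)+\sum_ka_k\mu_k,\ R(\rho(T))+\sum_kb_k\mu_k(T)\Big](0)=0.
\end{equation}

\textbf{Step II: a high-frequency perturbation.} Fix $h$, an index $\ell\in\{1,\dots,n\}$ and a coordinate unit vector $\omega\in\bbZ^d$. Let $\eta$ be a large positive integer multiple of $\omega$, and put $\lambda=\lambda_\eta$ and $E=e^{-\lambda t}\chi_\eta$. Replace $h_\ell$ by $h_\ell+\sigma\chi_\eta$. The functions $\rho,v,\mu$ are then polynomials in $\sigma$, and a dot will denote $\partial_\sigma|_{\sigma=0}$. We have
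\[
\dot\rho_k=\delta_{k\ell}E,\qquad \dot v_k=\cB\big[\partial_\ell f_k(\rho)E,\ \partial_\ell g_k(\rho(T))E(T)\big].
\]
By~\eqref{EQ:Energy} with time reversed, $\|\nabla\dot v_k\|_{L^2(Q)}=O(\lambda^{-1})$. Now set
\[
\beta(x,t)=2\pi\mathrm{i}\int_0^t\eta\cdot\nabla v_\ell(x,\tau)\,d\tau,\qquad\text{so that}\qquad |\beta|+|\nabla\beta|\le C\lambda^{1/2}t.
\]
Since $E\,\partial_t\beta=\nabla E\cdot\nabla v_\ell$, differentiating~\eqref{EQ:mu} gives
\[
(\partial_t-\Delta)(\dot\mu_k-\delta_{k\ell}E\beta)=\delta_{k\ell}\big(E\Delta v_\ell+\nabla E\cdot\nabla\beta\big)+\dv\big(\delta_{k\ell}E\nabla\beta+\rho_k\nabla\dot v_k\big),
\]
with zero initial value. Because $|E|=e^{-\lambda t}$ and $|\nabla E|=\lambda^{1/2}e^{-\lambda t}$, both source terms are $O(\lambda^{-1})$ in the norms of~\eqref{EQ:Energy}. Therefore
\begin{equation}\label{EQ:mudot}
\sup_t\|\dot\mu_k-\delta_{k\ell}E\beta\|_{L^2}=O(\lambda^{-1}).
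\end{equation}

\textbf{Step III: two limits.} Fix $\xi\in\bbZ^d$. Differentiate~\eqref{EQ:Next} at $\sigma=0$, take the Fourier coefficient at $\eta+\xi$, and insert~\eqref{EQ:mudot}. The terminal term is exponentially small, and the time integration gains a factor $O(\lambda^{-1})$ on the error in~\eqref{EQ:mudot}. With $\kappa=\lambda+\lambda_{\eta+\xi}\sim2\lambda$, we obtain
\begin{equation}\label{EQ:Limit}
\int_Q\big(\partial_\ell P(\rho)+a_\ell\beta\big)\,e^{-\kappa t}\chi_{-\xi}\,dx\,dt=O(\lambda^{-2}).
\end{equation}
As $|\eta|\to\infty$, both $\kappa e^{-\kappa t}dt$ and $\kappa^2te^{-\kappa t}dt$ converge weakly to the unit mass at $t=0$.

First multiply~\eqref{EQ:Limit} by $\kappa$. The term containing $\beta$ is $O(\lambda^{-1/2})$, so in the limit every Fourier coefficient of $\partial_\ell P(\cdot,h)$ vanishes. Since $h$ and $\ell$ are arbitrary, $P=0$.

Next multiply~\eqref{EQ:Limit}, now without $P$, by $\kappa^2/|\eta|$. The function $\beta/(|\eta|t)$ is independent of $|\eta|$ and extends continuously to $t=0$ with value $2\pi\mathrm{i}\,\omega\cdot\nabla v_\ell(\cdot,0)$. In the limit,
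\[
\int_{\bbT^d}a_\ell\;\omega\cdot\nabla v_\ell(\cdot,0)\,\chi_{-\xi}\,dx=0.
\]
As $\xi$ and $\omega$ are arbitrary, $a_\ell\nabla v_\ell(\cdot,0)=0$. For $\ell\ge2$, the continuous function $\nabla v_\ell(\cdot,0)$ thus vanishes on a dense set, and hence everywhere.
\end{proof}

\section{Concluding remarks}
\label{SEC:Concl}

The uniqueness theorems of~\cite{RSW} reduce to two calculations: one Fourier coefficient in Lemma~\ref{LEM:Wave}, and the second term of the series~\eqref{EQ:Series}. The latter shows that Theorem~\ref{THM:C} needs only constant inputs and their first-order perturbations at one nonzero frequency, which may be chosen freely.

As in~\cite{RSW}, we have worked with analytic costs and with densities near zero, so the inputs are not normalized to have mass one. The coupling assumptions in Theorems~\ref{THM:C} and~\ref{THM:D} are sufficient, and we do not claim that they are necessary. It would be interesting to know whether one can also recover the costs of a population that influences the observed one only through intermediate populations, or only at higher order in the densities.

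\end{document}
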